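# A Counterexample to the Mumford-Shah Conjecture for Vectorial Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mumford-Shah conjecture, recently proved for scalar images, says that the edges of a planar minimizer form a locally finite union of $C^1$ arcs. We show that it fails for two channels when the squared gradient is replaced by a suitable smooth, uniformly convex regularizer of quadratic growth. The regularizer depends only on the gradient, couples the channels and is not homogeneous. It agrees with the squared Frobenius norm on an arbitrarily large ball. With this regularizer and a bounded image, no minimizer has a cracktip, and the set where infinitely many edge components accumulate is either empty or of positive Hausdorff dimension. For inpainting with color cracktip boundary values, every minimizer realizes the second alternative and has continuum many edge components.

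## 1. Introduction

### 1.1. The Mumford-Shah Problem

For a bounded open set $\Omega\subset\mathbb R^2$ and a bounded image $f:\Omega\to\mathbb R^k$, consider

$$\min_{u,K}\ \int_\Omega|u-f|^2\,dx+\int_{\Omega\setminus K}W(\nabla u)\,dx+\mathcal H^1(K),\tag{1}$$

where all channels share the edge set $K$. For $k=1$ and $W(p)=|p|^2$, Mumford and Shah [16] conjectured that $K$ consists locally of finitely many arcs, which end in triple junctions or cracktips.

Strekalovskiy, Chambolle and Cremers [18] gave a tractable convex representation of the vectorial problem and allowed each channel its own convex regularizer. They tested the model's treatment of open edges on *color cracktips*, whose channels are multiples of the scalar cracktip. This raises the question of whether color edges always end as scalar ones do. Channels with different regularizers prefer different directions for a tip, yet they must use the same edge. We show that this conflict can destroy the structure of $K$.

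### 1.2. Related Work

De Giorgi, Carriero and Leaci [9] proved existence with closed $K$, and Fonseca and Fusco [14] treated more general convex regularizers. Bonnet [2] classified connected blow-ups by a monotonicity formula. Bonnet and David [3] proved that the cracktip is minimal, although it has no calibration [4]. The planar theory is presented in [10].

The scalar conjecture was settled in 2026 by Deangelis [11] and in [17]. The proof in [11] excludes bounded components of blow-ups by translating them in two perpendicular directions. It relies on a single conformal structure, which channels with different anisotropies do not share.

Without edges, planar minimizers of smooth uniformly convex integrals of quadratic growth are smooth for every $k$. The classical counterexamples for systems need higher dimensions [15]. We know of no earlier counterexample to local finiteness of planar edges in this class.

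Our proof uses Bonnet's formula throughout. Testing a tip by adding cracks, and estimating the effect of a short crack by duality, are ideas from fracture mechanics [7, 8]. Forcing a free end by excluding loops appears in [12].

### 1.3. Contributions

We construct a smooth $W:\mathbb R^{2\times2}\to\mathbb R$ with $\Lambda^{-1}\le D^2W\le\Lambda$, equal to $|p|^2$ on any prescribed ball, which has the following properties.

- No minimizer of (1) has a cracktip. Without a data term, infinitely many components of $K$ accumulate at every endpoint of $K$ (Theorem 1).
- The set of all such accumulation points is empty or has positive Hausdorff dimension (Theorem 1).
- For inpainting with normalized color cracktip boundary values, this set is nonempty for every minimizer, and $K$ has continuum many components (Theorem 2).

The mechanism is as follows. At distance $r$ from a tip, $|\nabla u|^2$ is of order $1/r$, so $W$ can act differently at different scales. We make both channels strongly anisotropic and slowly rotate one axis as $r$ decreases. When the axes become perpendicular, a minimal tip carrying both channels must turn abruptly. A connected edge cannot make this turn. We repeat the rotation in a second color basis, so that every tip carries both channels in one of the two bases.

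## 2. Preliminaries

Let $k=2$, write $p=(p_1,p_2)$ for the channel gradients, and let $a^\perp$ be the rotation of $a$ by $\pi/2$. Let $\mathcal W_\Lambda$ be the class of $C^{1,1}$ functions with $W(0)=0$, $DW(0)=0$ and $\Lambda^{-1}\le D^2W\le\Lambda$. It is compact in $C^1_{loc}$. For $u\in GSBV$ [1] put

$$E_W(u;B)=\int_BW(\nabla u)\,dx+\mathcal H^1(J_u\cap B).$$

Blow-ups can have infinite jumps. To record them, we let maps carry a piecewise constant *label* in $\mathbb N$, whose jumps count as part of $J_u$. Forgetting labels does not increase the energy, so ordinary minimizers remain minimal in this larger class.

We call $u$ an *$M$-minimizer* in $\Omega$ if its energy is locally finite and

$$E_W(u;B_r)\le E_W(w;B_r)+Mr^{3/2}\tag{2}$$

for all discs $B_r\Subset\Omega$ with $M\sqrt r\le1$ and all $w$ with $\{w\ne u\}\Subset B_r$. A *minimizer* has $M=0$, and it is *entire* if $\Omega=\mathbb R^2$. The edge set $K$ is the support of $\mathcal H^1\llcorner J_u$. The rescaling $u^r(x)=u(rx)/\sqrt r$ is an $M\sqrt r$-minimizer for $W^r(p)=rW(p/\sqrt r)\in\mathcal W_\Lambda$.

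Solutions of (1) satisfy (2) for some $M$. To see this, let $a(t)=\int_{|u|>t}|\nabla u|$. Comparison with $u\mathbf 1_{|u|\le t}$ and the coarea formula give $ct\,a(t)\le-a'(t)$ for a.e. large $t$, so $a$ has Gaussian decay. In (2) only competitors of energy $O(r)$ matter. Setting such a $w$ to zero where $|w|$ exceeds a suitable level in $(r^{-1/4},r^{-1/4}+1)$ adds length $O(r^{3/2})$. The data term then exceeds that of $u$ by at most $O(r^{3/2})$.

The next three lemmas adapt standard arguments [1, 9, 10] to $\mathcal W_\Lambda$.

**Lemma 1.** *There is $c=c(\Lambda)>0$ such that every $M$-minimizer satisfies $\mathcal H^1(K\setminus J_u)=0$ and, for $B_r(x)\subset\Omega$ with $M\sqrt r\le c$,*

$$E_W(u;B_r(x))\le7r,\qquad \mathcal H^1(K\cap B_r(x))\ge cr\ \text{ if }x\in K.$$

*Proof.* The upper bound follows by making $u$ constant in the disc. Write $E(r)$ for the energy in $B_r(x)$. We claim that there are $\theta,\eta>0$ such that

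$$\mathcal H^1(J_u\cap B_r)\le\eta r\quad\Longrightarrow\quad E(\theta r)\le\max\{\theta^{3/2}E(r),\,Mr^{3/2}/\eta\}.$$

Otherwise take counterexamples $u_j$ with $r=1$, $\eta\to0$ and energies $e_j$. After subtracting constants, $u_j/\sqrt{e_j}$ converges a.e. to some $u\in H^1$ [1, Prop. 7.5]. The normalized integrands converge to some $W\in\mathcal W_\Lambda$.

For a.e. $\rho$ there is a subsequence for which $\partial B_\rho$ misses the jumps and the traces are bounded in $H^1$, hence converge in $H^{1/2}$. Any Sobolev competitor for $u$ can thus be matched to these traces at vanishing cost. Therefore $u$ minimizes $\int W(\nabla u)$, and $E(u_j;B_\theta)/e_j\to\int_{B_\theta}W(\nabla u)$. The interior $H^2$ estimate bounds this by $C\theta^{7/4}$, a contradiction for small $\theta$.

If $\mathcal H^1(J_u\cap B_r)<cr$, we can iterate the claim at every center in $B_{r/2}$. Then $J_u$ has density zero throughout $B_{r/2}$, so $x\notin K$. The resulting lower bound also gives $\mathcal H^1(K\setminus J_u)=0$. $\square$

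**Lemma 2.** *Let $u_j$ be $M_j$-minimizers for $W_j\to W$ in $\mathcal W_\Lambda$, on domains exhausting $\mathbb R^2$, with $M_j\to0$. There is an entire minimizer $u$ for $W$ such that, along a subsequence, $\nabla u_j\to\nabla u$ in $L^2_{loc}$, $K_j\to K$ locally in Hausdorff distance, and $\mathcal H^1\llcorner K_j\rightharpoonup\mathcal H^1\llcorner K$.*

*Proof.* Let $\mu$ be a limit of the length measures. By Lemma 1, $K_j\to K:=\operatorname{supp}\mu$, and $K$ has locally finite length. Fix a disc compactly inside each component of $\mathbb R^2\setminus K$, and record the label and mean of $u_j$ on it. Call two components equivalent if their labels eventually agree and their means stay at bounded distance. After a diagonal extraction, inequivalent components eventually have different labels or diverging means.

Subtract one sequence of means per class, take weak $H^1_{loc}$ limits, and use the classes as labels. This defines $u$. Ambrosio's compactness theorem [1], applied to finitely many compactly supported truncations at a time, gives $u\in GSBV$ and $\mathcal H^1\llcorner J_u\le\mu$.

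Let $w$ be a competitor for $u$ in a disc $B$. We may assume that $\partial B$ meets $K$ in finitely many points and carries no limiting energy. Add the subtracted means back to $w$ and restore the labels. Insert constants in small discs around the points of $K\cap\partial B$, and elsewhere interpolate to $u_j$ across a thin annulus. The cost of this gluing is arbitrarily small, so

$$\limsup E_{W_j}(u_j;B)\le E_W(w;B).$$

With lower semicontinuity this proves minimality. Taking $w=u$ gives $\mu=\mathcal H^1\llcorner J_u$ and convergence of the bulk energies. Uniform convexity then gives strong convergence. $\square$

We use some classical facts on continua [13, 19]. A continuum of finite length is locally connected and arcwise connected. If it contains no simple closed curve, it is a *dendrite* and does not separate the plane. An *endpoint* of a set lies on an arc of the set but in the interior of none. A nondegenerate dendrite has at least two endpoints. Each has arbitrarily small closed connected neighborhoods with a single boundary point.

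If $\zeta$ vanishes on a continuum in a disc $B$ whose diameter is comparable to that of $B$, we have the Sobolev-Poincaré inequality

$$\|\zeta\|_{L^2(B)}\le C\|\nabla\zeta\|_{L^1(B)}.\tag{3}$$

For a minimizer in a disc or in the plane, the Euler-Lagrange equation provides a *conjugate* $v=(v_1,v_2)$ with

$$\nabla^\perp v_i=\tfrac12D_{p_i}W(\nabla u).$$

By Lemma 1 and Morrey's lemma, $v$ is locally $\frac12$-Hölder with uniform bounds. Call an entire minimizer *grounded* if $0\in K$, every component of $K$ is unbounded, and $v=0$ on $K$. This property is preserved by rescaling and by the limits of Lemma 2.

**Lemma 3.** *The conjugate is constant on each component of $K$. For continuous, compactly supported $\zeta\in H^1$ vanishing on $K$,*

$$\int\nabla u_i\cdot\nabla^\perp\zeta\,dx=0.\tag{4}$$

*Grounded minimizers satisfy $\|\nabla v\|_{L^q(B_R)}\le C(\Lambda,R)$ for some $q=q(\Lambda)>2$.*

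*Proof.* Take an arc in $K$ from $a$ to $b$, and a branch $\theta$ of $\arg\frac{x-a}{x-b}$ on its complement. Since $|D\theta|(B_\rho)\le C\rho$, we have $\|\theta\|_{L^2(B_\rho)}\le C\rho|\log\rho|$ around $a$ and $b$. Test the Euler-Lagrange equation with $\theta$, cut off in these two discs and away from the arc. The two discs contribute $O(\sqrt\rho\,|\log\rho|)$, and the limit is $2\pi(v_i(a)-v_i(b))=0$.

Identity (4) follows by approximating $\zeta$ with $\operatorname{sgn}(\zeta)(|\zeta|-t)_+$.

Finally let $\chi$ be a cutoff between $B_r(x)$ and $B_{2r}(x)$. Use (4) with $\zeta=\chi^2v_i$, first subtracting the mean of $v_i$ if $B_{2r}(x)$ misses $K$. With (3) this gives $\int_{B_r}|\nabla v|^2\le Cr^{-2}(\int_{B_{3r}}|\nabla v|)^2$, and Gehring's lemma [15] applies. $\square$

## 3. The Regularizer

### 3.1. Scalar Case

For $0<\varepsilon<1$ and $\xi=(\cos\psi,\sin\psi)$ put

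$$L_\psi x=(x\cdot\xi,\ \varepsilon x\cdot\xi^\perp),\qquad |x|_\psi=|L_\psi x|,\qquad A_\psi=\varepsilon(L_\psi^TL_\psi)^{-1}.$$

Then $\det A_\psi=1$, and $\int A_\psi\nabla u\cdot\nabla u\,dx$ is the Dirichlet integral in the coordinates $y=L_\psi x$.

Let $K=-\mathbb R_+\tau$ with $|\tau|=1$. Let $(\rho,\vartheta)$ be polar coordinates for $y$, with $\vartheta\in(-\pi,\pi)$ measured from $e=L_\psi\tau/|\tau|_\psi$. The cracktip of amplitude $b$ and its conjugate are

$$u=b\sqrt{2\rho/\pi}\,\sin\tfrac\vartheta2,\qquad v=b\sqrt{2\rho/\pi}\,\cos\tfrac\vartheta2.\tag{5}$$

For $q=\nabla_yu$ we have $|q|^2=b^2/(2\pi\rho)$. The tensor $|q|^2I-2q\otimes q$ is divergence free off the origin and maps $y/\rho$ to $|q|^2e$. Hence deformation by a compactly supported field $Y$ changes the Dirichlet integral at the rate

$$-b^2\,e\cdot Y(0).\tag{6}$$

With $\omega(\rho)=2(1-\rho)_+$, define the *intensity* and the *deficit* of a function $v$ by

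$$G(v)=\int\omega|\nabla_yv|^2dy,\qquad D(v)=2\int_{\rho<1}\big(\rho|\nabla_yv|^2-v\,\partial_\rho v\big)dy.$$

The cracktip has intensity $b^2$. Differentiation gives

$$r\frac d{dr}G(v^r)=D(v^r)-\int\nabla_yv^r\cdot\nabla_y(\omega v^r)\,dy.\tag{7}$$

If $v$ has a zero on each circle about $0$, then, as in [2],

$$\oint v\,\partial_\rho v\le\rho\oint(\partial_\rho v)^2+\frac1{4\rho}\oint v^2\le\rho\oint|\nabla_yv|^2.$$

Thus $D\ge0$. If $D(v^r)=0$ for all $r$, both inequalities are equalities and $v$ has the form (5).

### 3.2. Vectorial Case

Consider the separable regularizer

$$Q(p)=A_0p_1\cdot p_1+A_\psi p_2\cdot p_2,\qquad0\le\psi\le\pi.\tag{8}$$

An index $i=1,2$ on $\xi,L,A,e$ refers to the channel, so $\xi_1=(1,0)$ and $\xi_2=(\cos\psi,\sin\psi)$. A *color cracktip* has both channels of the form (5), with a common direction $\tau$ and intensities $G_i=b_i^2$.

**Proposition 1.** *Take a sequence of color cracktips that are entire minimizers for (8), with $\varepsilon\to0$. Their intensities are bounded, and every limit of $(\psi,\tau,G_1,G_2)$ satisfies*

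$$\tau=s_1G_1\xi_1+s_2G_2\xi_2,\qquad s_i=\pm1,\qquad s_1s_2\cos\psi\ge0.\tag{9}$$

*Proof.* Assume that $\psi,\tau,e_1,e_2$ converge. Let $s_i$ be the sign of the first coordinate of $\lim e_i$, chosen arbitrarily if it vanishes. By (6), stationarity means

$$\tau=G_1L_1^Te_1+G_2L_2^Te_2.\tag{10}$$

Add to $K$ a unit segment $S$ of direction $\tau'$, not necessarily touching $K$. Suppose that in the limit $\{x\cdot\xi_i:x\in S\}$ is the interval between $0$ and $s_i|\tau'\cdot\xi_i|$. Then $L_i(K\cup S)$ converges to a half-line with a segment attached at its tip. The segment makes an angle of at most $\pi/2$ with $\lim e_i$.

For unit amplitude, consider the supremum of the bulk energy saved by compactly supported variations that may jump on this limit set. By scaling it equals $\kappa_i|\tau'\cdot\xi_i|$. Here $\kappa_i>0$, because the conjugate is not constant on the added segment. If $\tau\cdot\xi_i\ne0$ in the limit, the extension is straight, and (6) gives $\kappa_i\ge1$.

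These savings pass to the sequence by the theorem of Chambolle and Doveri [6]: if compact sets $F_j\to F$ have bounded length and boundedly many components, then each $w\in H^1(B\setminus F)$ is approximated by functions in $H^1(B\setminus F_j)$, with values and gradients converging in $L^2$.

Taking $\tau'=\xi_i$ shows that $G_i$ is bounded and that $\kappa_iG_i\le1$ in the limit. If $0<\psi<\pi$, we can position $S$ to meet the condition for both channels at once. This gives

$$\kappa_1G_1|\tau'\cdot\xi_1|+\kappa_2G_2|\tau'\cdot\xi_2|\le1\qquad\text{for all }|\tau'|=1.\tag{11}$$

By (10), $\sum G_i|\tau\cdot\xi_i|=1$ in the limit. If $\tau\cdot\xi_2=0$, this forces $G_1=1$, $\tau=\pm\xi_1$ and $\psi=\pi/2$. Then (11) gives $G_2=0$, and (9) holds. The case $\tau\cdot\xi_1=0$ is symmetric.

Otherwise $s_i=\operatorname{sgn}(\tau\cdot\xi_i)$, and (10) gives the formula for $\tau$. The sign condition is immediate if $G_1G_2=0$ or $\psi\in\{0,\pi\}$. In the remaining case it follows from $|G_1\xi_1\pm G_2\xi_2|\le1=|\tau|$, which is a consequence of (11). $\square$

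So when $\psi$ passes $\pi/2$, a minimal tip with two nonzero intensities must change quadrant. The next result shows that a grounded edge cannot do so.

**Proposition 2.** *Let $g_1,g_2>0$ with $g_1^2+g_2^2=1$, and let $\alpha=\frac12\min g_i$. Let $\Gamma$ be one of the four cones $\{\pm x_1\ge\alpha|x|,\ \pm x_2\ge\alpha|x|\}$. There is $\eta>0$ with the following property. Suppose $\varepsilon\le\eta$, $|\psi-\pi/2|\le\eta$, and $u$ is a grounded minimizer for (8) with*

$$|G(v_i^r)-g_i|\le\eta\ \text{ for }i=1,2\text{ and all }r>0,\qquad K\setminus\overline B_1\subset\Gamma.$$

*Then $K\cap\partial B_1$ lies in the interior of $\Gamma$.*

*Proof.* By reflection, let $\Gamma$ lie in the positive quadrant. Take any sequence of such minimizers with $\eta\to0$.

*Step 1: each channel converges to a cracktip.* In the coordinates $y=L_ix$, the function $v_i$ is harmonic off $L_iK$ and has locally bounded energy. The proof of Lemma 3 gives higher integrability with absolute constants, so a subsequence converges locally uniformly. The limit is harmonic where it is nonzero. Both it and the $v_i$ therefore satisfy $\int\chi|\nabla v|^2=-\int v\nabla v\cdot\nabla\chi$ for cutoffs $\chi$, and the convergence is strong in $H^1_{loc}$.

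By (4) and (7), $\int_0^\infty D(v_i^r)\,dr/r\le2\eta$. So the limit has the form (5) with intensity $g_i$. Its half-line contains $\lim L_iK$, and by the cone condition it is the positive horizontal axis. We obtain three facts:

1. On $K$ we have $x_i\ge-o(1)$.
2. The energy of channel $i$ in $\{|L_ix|<r\}$ tends to $g_ir$.
3. Its energy in any fixed Euclidean disc tends to zero, because the image of the disc under $L_i$ is bounded and has vanishing area.

*Step 2: balance of forces.* Let $T=(T_1,T_2)$ be the unit tangent of $K$. We claim that, locally uniformly in $r\ge0$,

$$\int_{K\cap\{x_i\le r\}}T_i^2\,d\mathcal H^1\le g_ir+o(1).\tag{12}$$

For $i=1$, fix $t>0$ and deform by

$$X=\chi\,\xi_2^\perp,\qquad\chi(x)=\big(r+t-|L_1(x+t\xi_1)|\big)_+.$$

The set $K\cap\{\chi>0\}$ is bounded by the cone condition. On it, $\nabla\chi\to-\xi_1$ uniformly by fact 1. So the first variation of length is $\int_{K\cap\{\chi>0\}}T_1^2+o(1)$.

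In the coordinates of channel 1, the gradient of the field has rank at most one and norm at most one. The variation of that channel is thus bounded by its energy on the support, which is at most $g_1(r+2t)+o(1)$.

The variation of channel 2 depends only on $X$ near $K$, since $u_2$ solves its equation off $K$. For that channel we may replace $\chi$ by a uniformly Lipschitz $\tilde\chi$ supported in a fixed disc. Since $|L_2\xi_2^\perp|=\varepsilon$ and $\|L_2^{-1}\|=1/\varepsilon$, the field $\tilde\chi\xi_2^\perp$ has bounded gradient in the coordinates of channel 2. Its contribution is $o(1)$ by fact 3.

The three variations sum to zero. Letting $t\to0$ and using monotonicity in $r$ proves (12). The case $i=2$ is symmetric.

*Step 3: the edge is straight.* Adding the two inequalities (12) gives $\mathcal H^1(K\cap B_{10})\le10\sqrt2+o(1)<18$. So some circle of radius in $(1,10)$ meets $K$ exactly once. All components of $K$ are unbounded, so the part of $K$ in the corresponding closed disc is connected.

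Given $z\in K\cap\partial B_1$, take an arc $\gamma$ in this part from $0$ to $z$. Let $\ell\ge1$ be its length and $a_i=\max_\gamma x_i$. Then $\ell\le\sum g_ia_i+o(1)$ by (12), and $\int_\gamma|T_i|\ge2a_i-z_i$. Hence

$$\int_\gamma\sum_i(|T_i|-g_i)^2=2\ell-2\sum_ig_i\int_\gamma|T_i|\le-2\sum_ig_i(a_i-z_i)+o(1).$$

It follows that $a_i-z_i\to0$ and $\int_\gamma T_i^2=g_i^2\ell+o(1)$. Now (12) yields $z_i\ge g_i\ell-o(1)>\alpha$. $\square$

### 3.3. Construction

Fix a smooth $\psi:[0,1]\to[0,\pi]$ that equals $0$ near $0$, equals $\pi$ near $1$, and increases strictly in between. Let $Q_\sigma$ be (8) with angle $\psi(\sigma)$. With a dot denoting $\partial_\sigma$, and for small $\delta>0$, put

$$R_\sigma(p)=\dot Q_\sigma(p)\,\log\Big(\delta+\frac{A_{\psi(\sigma)}p_2\cdot p_2}{|p|^2}\Big).$$

Extend both families to all $\sigma\in\mathbb R$ by

$$Q_{\sigma+1}(p)=Q_\sigma(Up),\qquad R_{\sigma+1}(p)=R_\sigma(Up),\qquad Up=\tfrac1{\sqrt2}(p_1+p_2,\ p_1-p_2).$$

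Near the integers both channels have the matrix $A_0$ and $R_\sigma=0$. So the extensions are smooth in $\sigma$ and have period 2. Define

$$\overline W(p)=(Q_\sigma+\delta R_\sigma)(p)\quad\text{at }\sigma=\delta\log|p|^2.\tag{13}$$

Our regularizer $W$ is given by the same formula, after a change for $\sigma\le2$. There we set $R_\sigma=0$, take $Q_\sigma=|p|^2$ for $\sigma\le1$, and pass smoothly to $Q_2$ through convex combinations. Thus $W$ is smooth, equals $|p|^2$ for $|p|^2\le e^{1/\delta}$, and equals $\overline W$ for $|p|^2\ge e^{2/\delta}$.

For $0\le\sigma\le1$, the form $\dot Q_\sigma$ involves only $p_2$. Differentiation therefore gives $|R_\sigma|\le C|p|^2$, $|DR_\sigma|\le C|p|$ and $|D^2R_\sigma|\le C|\log\delta|$. The same bounds hold for the $\sigma$-derivatives. The Hessians of $W$ and $\overline W$ are thus $D^2Q_\sigma+O(\delta|\log\delta|)$. For small $\delta$ both lie in $\mathcal W_\Lambda$, with $\Lambda$ depending only on $\varepsilon$.

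For $r=e^{-\sigma/\delta}$ put $h^\delta=\frac1{2\delta}D(\overline W^r-Q_\sigma)$. Then $|h^\delta(p)|\le C|p|(1+|\log|p||)$. For $0\le\sigma\le1$ and $\delta\to0$, locally uniformly in $p$,

$$h^\delta\to\tfrac12D\big[(\dot A_2p_2\cdot p_2)\log(A_2p_2\cdot p_2)\big].\tag{14}$$

The term $R_\sigma$ was chosen to make this limit independent of $p_1$.

### 3.4. Grounded Minimizers

**Proposition 3.** *Let $\varepsilon$ be sufficiently small. For every $c>0$ and all sufficiently small $\delta$, every grounded minimizer for $\overline W$ satisfies*

$$\int_{B_r}|\nabla u|^2dx<cr\qquad\text{for all }r>0.$$

*Proof.* Suppose this fails for a sequence $\varepsilon\to0$. For each such $\varepsilon$ there are $c>0$ and counterexamples with $\delta\to0$. By periodicity we may assume that the offending radius is $e^{-\sigma_*/\delta}$ with $\sigma_*\in[3,5]$.

*Step 1: the limit $\delta\to0$.* For $r=e^{-\sigma/\delta}$, let $G_i^\delta(\sigma)$ and $D_i^\delta(\sigma)$ be the intensity and deficit of $v_i^r$ in the coordinates given by $Q_\sigma$. On and near each interval $[m,m+1]$ we use the color basis in which $Q_\sigma$ has the form (8). Near the integers, $G_1^\delta+G_2^\delta$ is the same in both bases.

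Omit the superscript $r$. Since $\nabla^\perp v_i=A_i\nabla u_i+\delta h_i^\delta(\nabla u)$, identities (4) and (7) give

$$\dot G_i^\delta=-\delta^{-1}D_i^\delta+V_i^\delta,$$

$$V_i^\delta=\int A_i^{-1}h_i^\delta(\nabla u)\cdot\nabla^\perp(\omega v_i)\,dx+\int\partial_\sigma(\omega A_i)\nabla v_i\cdot\nabla v_i\,dx,\tag{15}$$

where $\omega=\omega(|L_ix|)$. By Lemmas 1 and 3, $G_i^\delta$ and $V_i^\delta$ are bounded by some $C=C(\varepsilon)$. So $G_i^\delta-C\sigma$ is nonincreasing, and $\int D_i^\delta\,d\sigma=O(\delta)$ on bounded intervals.

Pass to a subsequence such that $G_i^\delta\to G_i$ pointwise and, for a.e. $\sigma$, the functions $s\mapsto D_i^\delta(\sigma+\delta s)$ tend to zero in $L^1_{loc}$. Call these values of $\sigma$ *good*. At a good $\sigma$, every limit of the rescalings is a grounded minimizer for $Q_\sigma$ with zero deficit at all scales. Either $v=0$, or the limit is a minimal color cracktip with intensities $G_i(\sigma)$. In the second case (10) gives $G_1+G_2\ge1$.

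The sum $G_1+G_2$ is positive just to the left of $\lim\sigma_*$. It cannot jump upwards, its increase is Lipschitz, and it lies in $\{0\}\cup[1,\infty)$ almost everywhere. So the second case holds for all good $\sigma\in[0,2]$.

*Step 2: the drift.* Work on $[0,1]$. The interval $[1,2]$ is identical in its own basis. By Lemmas 2 and 3 and (14), we can pass to the limit in (15) at good $\sigma$. For channel 1 the limit is zero.

For channel 2 write $\dot A_2=\varepsilon L_2^{-1}SL_2^{-T}$. The matrix $S$ is symmetric and traceless, and $\partial_\sigma|x|_\psi^2=-Sy\cdot y$. On the cracktip (5), both parts of the second integrand in (15) have angular mean zero. The first integral becomes

$$\int\Big(\log(\varepsilon|q|^2)\,Sq+\frac{Sq\cdot q}{|q|^2}\,q\Big)\cdot\nabla_y^\perp(\omega v_2)\,dy,\qquad q=\nabla_yu_2.$$

In complex notation with $e_2=1$, we have $q=\pm\mathrm i|q|e^{\mathrm i\vartheta/2}$ and

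$$\nabla_y^\perp(\omega v_2)=q\,\big(\omega+\rho\omega'(1+e^{\mathrm i\vartheta})\big).$$

The logarithmic term contains only the angular frequencies 1 and 2, so it integrates to zero. In the same frame, $Sq\cdot q/|q|^2=-S_{11}\cos\vartheta-S_{12}\sin\vartheta$. The remaining term is

$$-\tfrac12S_{11}G_2\int_0^\infty\rho\omega'\,d\rho=\tfrac12S_{11}G_2.$$

Fatou's lemma now gives, as measures,

$$dG_1\le0,\qquad dG_2\le V\,d\sigma,\qquad V=-G_2\,\dot\psi\,\partial_\psi\log|\tau|_\psi.\tag{16}$$

Here $V=\limsup V_2^\delta$, and $\tau=\tau(\sigma)$ is the direction of a minimal color cracktip with intensities $G_i(\sigma)$.

*Step 3: the limit $\varepsilon\to0$.* By Proposition 1, uniformly in good $\sigma$,

$$G_1^2+\Psi=1+o(1),\qquad\Psi:=G_2^2+2G_1G_2|\cos\psi|.\tag{17}$$

Both intensities can only jump downwards, so all jumps of $G_1^2$ are $o(1)$.

Fix $t>0$. On the interval where $G_1<1-t$ we have $G_2\ge t$. There (9) gives $|\tau\cdot\xi_2|\ge t-o(1)$, so $V$ is uniformly bounded. For $\psi\ne\pi/2$ it also gives

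$$V=\dot\psi\,\operatorname{sgn}(\cos\psi)\frac{G_1G_2\sin\psi}{G_2+G_1|\cos\psi|}+o(1).$$

By (16) and the chain rule for $BV$ functions,

$$d\Psi\le2\big[(G_2+G_1|\cos\psi|)V+G_1G_2\,\partial_\sigma|\cos\psi|\big]d\sigma.$$

On this interval the bracket is bounded and tends to zero almost everywhere. So $\Psi$ increases by at most $o(1)$, and by (17) the nonincreasing function $G_1^2$ has oscillation $o(1)$ there. Elsewhere $1-t\le G_1\le1+o(1)$. Since $t$ is arbitrary, $G_1$ converges uniformly to a constant $a\in[0,1]$ along a subsequence.

Suppose $a\in\{0,1\}$ on $[0,1]$. At good $\sigma$ near 1, (17) shows that the amplitudes satisfy $b_1^2+b_2^2\to1$ and $b_1b_2\to0$. The intensities in the next basis are $(b_1\pm b_2)^2/2$, and both tend to $1/2$. So $0<a<1$ on at least one of $[0,1]$ and $[1,2]$. We work on that interval.

*Step 4: the contradiction.* Put $g=(a,\sqrt{1-a^2})$ and take $\alpha,\eta$ from Proposition 2. Choose $\sigma_0<\sigma_1$, good for every $\varepsilon$ in the sequence, on either side of the point where $\psi=\pi/2$. If they are close enough and $\varepsilon$ is small, then $|\psi-\pi/2|<\eta$ and $|G_i-g_i|<\eta/2$ near $[\sigma_0,\sigma_1]$.

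By (9), the tip directions at $\sigma_0$ are then within $\alpha/2$ of $\pm(g_1,g_2)$. Those at $\sigma_1$ are within $\alpha/2$ of $\pm(g_1,-g_2)$.

Fix such an $\varepsilon\le\eta$, and let $\delta\to0$ along a subsequence for which the rescalings at $r_m=e^{-\sigma_m/\delta}$, $m=0,1$, converge. The first limiting half-line points into the interior of one of the cones $\Gamma$. The second points outside $\Gamma$. Therefore

$$\bar r=\inf\{s:K\cap\{s<|x|\le r_0\}\subset\Gamma\}$$

satisfies $\bar r\ge r_1$ and $\bar r/r_0\to0$.

Since $G_i^\delta-C\sigma$ is monotone and converges pointwise, eventually $|G_i^\delta-g_i|<\eta$ near $[\sigma_0,\sigma_1]$. A limit of the rescalings at $\bar r$ thus satisfies all hypotheses of Proposition 2. By the definition of $\bar r$, its edge set contains a point of $\partial B_1$ outside the interior of $\Gamma$. This is a contradiction. $\square$

## 4. Structure of the Edge Set

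Let $\Sigma$ be the set of points of $\Omega$ whose every neighborhood meets infinitely many components of $K$. A *cluster* is a nonempty compact, relatively open subset of $K$.

Locally only finitely many components exceed a given diameter, and $K$ has no isolated points. Every neighborhood of a compact component contains a cluster that contains the component. Hence $\Sigma$ is exactly the set of limits of clusters whose diameters tend to zero.

### 4.1. Where Bulk Energy Must Concentrate

**Lemma 4.** *Let $u$ be a minimizer for some $W\in\mathcal W_\Lambda$ in a disc or in the plane.*

*(a) $K$ contains no simple closed curve.*

*(b) If $x\notin\Sigma$ is an endpoint of $K$, then $\int_{B_r(x)}|\nabla u|^2\ge c_1r$ for arbitrarily small $r$, where $c_1=c_1(\Lambda)>0$.*

*Proof.* (a) At almost every point $x$ of such a curve, $K$ has length $2r+o(r)$ in $B_r(x)$ and the bulk energy there is $o(r)$. So there are small circles $\partial B_r(x)$ that meet $K$ exactly twice and on which $\oint|\nabla u|^2=o(1)$.

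One of the two arcs of this circle lies outside the curve, and $u$ has oscillation $o(\sqrt r)$ on it. Replace $u$ inside the curve by one of its values on that arc, with the same label. In $B_r(x)$, interpolate radially to this constant, reaching it at radius $r/2$. The energy in $B_r(x)$ drops from at least $2r$ to at most $r+o(r)$, and it does not increase elsewhere. This contradicts minimality.

(b) The point $x$ has a neighborhood $C_0$ in $K$ that is a dendrite, with $C_0\subset B_s(x)$ and $B_{3s}(x)\Subset\Omega$. Choose a much smaller closed connected neighborhood $P$ of $x$, of diameter $d$, with a single boundary point $z$. We remove it, leaving $K'=(K\setminus P)\cup\{z\}$.

Let $Z$ be the Hilbert space of functions on $\mathbb R^2$ that vanish on $K'\cap C_0$, with norm $\|\nabla\zeta\|_2$. Let $\chi$ be a standard cutoff in $B_{2d}(x)$, equal to one near $P$. By (3) and Riesz representation there are $\phi_i\in Z$ with

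$$\int\nabla\phi_i\cdot\nabla\zeta=\int\nabla u_i\cdot\nabla^\perp(\chi\zeta)\quad(\zeta\in Z),\qquad\|\nabla\phi_i\|_2\le C\|\nabla u\|_{L^2(B_{2d}(x))}.$$

By (4), $\phi_i$ is harmonic off $C_0$, including at infinity. The complement of $C_0$ in the sphere is simply connected, so $\nabla^\perp\phi_i=\nabla w_i$ there. Subtract from $w$ its mean on $B_{3s}(x)\setminus B_{2s}(x)$ and cut it off in that annulus. This increases $\|\nabla w\|_2$ by at most an absolute factor.

By construction, $\nabla(u-w)$ is curl free in $\Omega\setminus K'$. Since $P$ is a dendrite attached at one point, Alexander duality shows that the inclusion $\Omega\setminus K\subset\Omega\setminus K'$ induces isomorphisms on $H_0$ and $H_1$. So $u-w$ and its label extend without jumps to $\Omega\setminus K'$.

The Euler-Lagrange equation gives $\int DW(\nabla u)\cdot\nabla w=0$. Minimality now yields

$$d\le\mathcal H^1(P)\le\tfrac\Lambda2\|\nabla w\|_2^2\le C\Lambda\int_{B_{2d}(x)}|\nabla u|^2.\qquad\square$$

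**Lemma 5.** *There is $R=R(\Lambda)$ such that a $1/R$-minimizer in $B_R$ satisfies $\int_{B_R}|\nabla u|^2\ge1/R$ in each of the following cases:*

*(a) $\mathcal H^1(K\cap\overline B_1)\ge4$;*

*(b) $K$ is the union of two sets at distance at least one, both meeting $\overline B_1$.*

*Proof.* Otherwise Lemma 2 gives an entire minimizer with $\nabla u=0$ that satisfies (a) or (b). Its edge set is stationary for length, so $\mathcal H^1(K\cap B_r(x))/r$ is nondecreasing. Its blow-downs are minimal unions of half-lines from the origin.

An angle below $120^\circ$ could be shortened by a tripod, so there are at most three half-lines. Hence $\mathcal H^1(K\cap B_r(x))\le3r$, which excludes (a). In case (b) each of the two sets is stationary and has length at least $2r-O(1)$ in $B_r$, which is again impossible. $\square$

### 4.2. The Main Result

**Theorem 1.** *Fix $\varepsilon$ as in Proposition 3, and let $W$ be the regularizer of Section 3.3 with $\delta$ sufficiently small. There is $\gamma>0$ such that every $M$-minimizer for $W$, and in particular every solution of (1), has the following properties.*

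*(a) No blow-up of $K$ at a point of $\Omega$ is a half-line.*

*(b) $\dim_{\mathcal H}(\Sigma\cap O)\ge\gamma$ for every open set $O$ that meets $\Sigma$.*

*(c) If $M=0$, every endpoint of $K$ belongs to $\Sigma$.*

*Proof.* Put $c_0=\frac12\min(c_1,R^{-2})$, and choose $\delta$ so that Proposition 3 holds with $c=c_0$. Call $B_r(x)$ *active* if $x\in K$ and $\int_{B_r(x)}|\nabla u|^2\ge c_0r$.

Let $\mathcal E$ be the family of entire minimizers for the integrands $\overline W^s$, $s>0$. By periodicity it is closed under rescaling and limits, and it contains all blow-ups of $M$-minimizers for $W$. No grounded member of $\mathcal E$ has an active disc centered at $0$.

*Step 1: endpoints.* Let $M=0$ and let $x\notin\Sigma$ be an endpoint. Near $x$, the set $K$ lies in one continuum, on which $v$ is constant. Blowing up along the discs of Lemma 4(b) gives a grounded member of $\mathcal E$ with $B_1$ active, a contradiction. This proves (c), and the same argument applies to members of $\mathcal E$. A half-line violates (c), so (a) follows.

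We record two consequences for members of $\mathcal E$ and for minimizers for $W$ in a disc.

- Every compact component meets $\Sigma$, since it is a point or a dendrite with endpoints.
- If $\Sigma=\emptyset$, a component that enters a disc $B\Subset\Omega$ meets $\partial B$ at least twice. Otherwise its part in $\overline B$ would be a dendrite with an endpoint in $B$.

*Step 2: a member of $\mathcal E$ with an active disc has infinite $\Sigma$.* Suppose first that $\Sigma=\emptyset$. Then all components are unbounded, and by Lemma 1 there are finitely many. If there is only one, the minimizer is grounded at the center of the active disc, which is impossible.

If there are several, all large circles meet $K$ at least four times. Since $v$ takes finitely many values on $K$, a blow-down is grounded. By Lemma 5(a) it has an active disc at $0$, which is again impossible.

So $\Sigma\ne\emptyset$. There are then infinitely many compact components, and each meets $\Sigma$.

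*Step 3: branching.* By Lemma 1, a small cluster lies within a bounded multiple of its diameter from the rest of $K$. Apply Lemma 5(b) at the scale of this gap. It shows that every point of $\Sigma$ is approached by arbitrarily small active discs, even with $2c_0$ in place of $c_0$. Under the convergence of Lemma 2, such discs yield active discs of the approximating maps, and clusters yield clusters.

Step 2 and compactness therefore give constants $N,N'$, depending only on $W$, such that for every sufficiently small active disc $B_r(x)$:

1. $B_{Nr}(x)$ contains a cluster and an active disc with radius in $[r/N,r/2]$.
2. $B_{N'r}(x)$ contains active discs $B_{r_1}(x_1)$ and $B_{r_2}(x_2)$ with $r/N'\le r_i\le|x_1-x_2|/(8N)$.

Indeed, a sequence of counterexamples would converge after rescaling to a member of $\mathcal E$ with $B_1$ active. That limit has arbitrarily small discs and clusters of the required kind near two distinct points.

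Put $\lambda=1/(16N'^2)$. Apply statement 1 repeatedly to each disc of statement 2, until its radius lies in $[\lambda r/N,\lambda r]$. Its center moves by at most $2Nr_i$. We obtain two active discs with centers in $B_{2N'r}(x)$ and at least $r/N'$ apart.

Iterate this construction. All later centers stay within $4N'\lambda r=r/(4N')$ of the respective child, so the two families remain $r/(2N')$ apart. The limit points form a Cantor set, which lies in $\Sigma$ by statement 1. Generation $m$ has $2^m$ discs of radius at least $(\lambda/N)^mr$. The mass distribution principle gives dimension at least

$$\gamma=\frac{\log2}{\log(N/\lambda)}.$$

We can start arbitrarily close to any point of $\Sigma$, which proves (b). $\square$

## 5. The Cracktip Problem

It remains to show that $\Sigma$ can be nonempty. We use the inpainting problem of [18, Section 5.3]. In Euclidean polar coordinates let

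$$u_*=b\sqrt{2\rho/\pi}\,\sin\tfrac\vartheta2,\qquad b\in\mathbb R^2,\quad|b|=1,$$

and consider

$$\min\{E_W(u;B_2):u=u_*\text{ outside }B_1\}.\tag{18}$$

**Theorem 2.** *Let $W$ be as in Theorem 1, with $\delta$ sufficiently small. Then (18) has solutions. For each of them, the edge set in $B_1$ has continuum many components, and $\Sigma$ has positive Hausdorff dimension.*

*Proof.* We use the compactness theorem of [5] together with Ambrosio's theorem [1]. A sequence of bounded energy has a subsequence that converges a.e. off a set on which it diverges. If the limit is set to zero on that set, the jump length and the convex bulk energy are lower semicontinuous on open sets. This gives existence.

Now let $\delta\to0$. By convexity, $W(p)\ge2p\cdot q-|q|^2$ whenever $|q|^2\le e^{1/\delta}$. Also $W\to|p|^2$ with a uniform quadratic bound. So solutions subconverge to a solution $u_0$ of (18) for $|p|^2$, and their energies and length measures converge.

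The scalar cracktip is an entire minimizer [3]. Projecting competitors onto $b$ shows that $u_*$ is one too, and hence so is $u_0$. By Lemma 4(a), the complement of its edge set $K_0$ has no bounded component, so it is connected.

The holomorphic function $\sum_i(\partial_1u_{0,i}-\mathrm i\,\partial_2u_{0,i})^2$ equals $-1/(2\pi z)$ outside $B_1$, and therefore on the whole complement. Thus $0\in K_0$ and $|\nabla u_0|\ge|\nabla u_*|$. Comparing energies gives $\mathcal H^1(K_0\cap\overline B_1)\le1$.

For small $\delta$, the edge set of every solution therefore meets $B_{0.1}$ and has length less than $1.1$ in $B_1$. If $\Sigma$ were empty, Step 1 of Theorem 1 would show that every circle of radius in $(0.1,1)$ meets $K$ at least twice. The length would then be at least $1.8$. So $\Sigma\ne\emptyset$, and Theorem 1(b) gives the dimension bound.

Finally, $K$ contains a cluster. Each component of this cluster meets $\Sigma$, so none is isolated. Its space of components is compact Hausdorff without isolated points, and so has the cardinality of the continuum. $\square$

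Theorem 2 extends to every $k\ge2$, including RGB images. Add $\sum_{i\ge3}|p_i|^2$ to $W$ and prescribe zero boundary values in the new channels. This leaves the minimizing edge sets unchanged.

## 6. Conclusion

Smoothness and uniform convexity of the regularizer do not imply the Mumford-Shah conjecture for vectorial images. Changing the squared Frobenius norm only at very large gradients can replace the color cracktip by continuum many edge components, accumulating on a set of positive dimension.

Our regularizer has a large ellipticity ratio and is neither homogeneous nor separable. The results do not concern the Frobenius model itself. We also leave open whether the same failure occurs for a quadratic form, or for the separable regularizers of [18].

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

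[2] A. Bonnet. On the regularity of edges in image segmentation. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 13:485–528, 1996.

[3] A. Bonnet and G. David. Cracktip is a global Mumford-Shah minimizer. *Astérisque*, 274, 2001.

[4] M. Carioni and G. Patrini. A non-zero gap for the planar Mumford-Shah convex lifting and the nonexistence of crack-tip calibrations. arXiv:2611.26245, 2026.

[5] A. Chambolle and V. Crismale. Compactness and lower semicontinuity in GSBD. *J. Eur. Math. Soc.*, 23:701–719, 2021.

[6] A. Chambolle and F. Doveri. Continuity of Neumann linear elliptic problems on varying two-dimensional bounded open sets. *Comm. Partial Differential Equations*, 22:811–840, 1997.

[7] A. Chambolle, G. A. Francfort, and J.-J. Marigo. Revisiting energy release rates in brittle fracture. *J. Nonlinear Sci.*, 20:395–424, 2010.

[8] A. Chambolle, A. Giacomini, and M. Ponsiglione. Crack initiation in brittle materials. *Arch. Ration. Mech. Anal.*, 188:309–349, 2008.

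[9] E. De Giorgi, M. Carriero, and A. Leaci. Existence theorem for a minimum problem with free discontinuity set. *Arch. Ration. Mech. Anal.*, 108:195–218, 1989.

[10] C. De Lellis and M. Focardi. *The Regularity Theory for the Mumford-Shah Functional on the Plane*. EMS Press, 2025.

[11] F. Deangelis. Solution of the Mumford-Shah conjecture. arXiv:2609.26732, 2026.

[12] F. Deangelis, C. De Lellis, and M. Focardi. A remark on the global minimality of the cracktip. arXiv:2610.33900, 2026.

[13] K. J. Falconer. *The Geometry of Fractal Sets*. Cambridge University Press, 1985.

[14] I. Fonseca and N. Fusco. Regularity results for anisotropic image segmentation models. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 24:463–499, 1997.

[15] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[16] D. Mumford and J. Shah. Optimal approximations by piecewise smooth functions and associated variational problems. *Comm. Pure Appl. Math.*, 42:577–685, 1989.

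[17] OpenAI. Interior regularity of planar Mumford-Shah minimizers. Preprint, github.com/openai/math, 2026.

[18] E. Strekalovskiy, A. Chambolle, and D. Cremers. A convex representation for the vectorial Mumford-Shah functional. In *CVPR*, 2012.

[19] G. T. Whyburn. *Analytic Topology*. American Mathematical Society, 1942.
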